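\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1.}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Self-Consuming Generative Models with Curated Data Can Provably Lose Reward: Sharp Worst-Case Horizons under Limited Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
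A synthetic sample often reaches a training set only after a user has chosen it among $K$ candidates. Ferbach et al.\ (2024) proved that retraining on such samples raises the expected exponential reward $\E[e^r]$, provided that the model can represent every distribution. We determine how much of this guarantee survives in an arbitrary model class. We work with population likelihoods and a single reward of fixed bounded range. Without real data, we prove that the largest possible decrease of $\log\E[e^r]$ after $t$ rounds is of order
\[
\min\{\,t/K^2,\ \ 1/K+t/K^6,\ \ 1\,\}
\]
for all $t\ge1$ and $K\ge2$. The worst-case time to lose a constant amount is therefore of order $K^6$. The Gaussian model $\cN(\theta,1)$, with rapidly oscillating rewards, already attains the bound. Real data can shorten this time. If the initial model is the best fit to the real data, and a fixed, sufficiently small positive fraction of real data is reused in each round, the worst-case time is of order $K^2$. Both exponents come from one expansion, which shows that curation follows a rescaled gradient of an explicit objective up to a term of order $K^{-3}$.
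\end{abstract}

\section{Introduction}

Generative models are increasingly trained on the outputs of their predecessors. These outputs are seldom a random sample: an interface shows several candidates, and the user keeps one. \citet{ferbach} modeled this by a Bradley--Terry choice among $K$ samples, driven by a reward $r$. They proved that maximum-likelihood retraining on the chosen samples never decreases $\E[e^r]$. When real data is mixed in and the loop starts from the real distribution, $\E[e^r]$ never falls below its initial value.

Both results assume that each new model reproduces its training distribution exactly. A model of limited capacity can only return the best fit within its class. In the limit $K=\infty$ this does no harm, because the update becomes reward-weighted regression, which improves $\E[e^r]$ in every class \citep{dayan,peters}. Thus either unlimited capacity or an unlimited number of candidates protects the reward. A deployed system has neither, and we ask how much reward it can lose, and how quickly.

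The curated distribution differs from its $K=\infty$ limit by $O(1/K)$. A perturbation argument then limits the loss to $O(1/K^2)$ per round, which suggests that the reward is safe for about $K^2$ rounds. This per-round bound is tight. In the fully synthetic loop, however, such losses cannot be sustained, and the true horizon is much longer.

\xhdr{Main contributions} Our results concern population likelihoods and rewards whose range $R$ is bounded by a fixed constant.
\begin{itemize}
\item For the fully synthetic loop, we determine the worst-case loss of $\log\E[e^r]$ over all model classes, up to constant factors, jointly in $t$, $K$ and $R$ (Theorem~\ref{thm:synthetic}). The lower bound uses exact maximum likelihood in the class $\cN(\theta,1)$.
\item We give an explicit objective that this loop improves in every class, up to $O(R^{10}/K^6)$ per round, when $R^2/K$ is small (Lemmas~\ref{lem:expansion} and~\ref{lem:lyapunov}).
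\item We bound the loss when real data is reused and the initial model is the best fit to it (Theorem~\ref{thm:mixed}). For large $K/R$, the worst-case time to lose a small fixed fraction of $R$ is of order $K^6/R^9$ without real data. It is of order $K^2/R^5$ for every positive real-data fraction below a constant multiple of $R$ (Corollary~\ref{cor:horizon}).
\end{itemize}

\section{Iterative retraining with curated data in an arbitrary model class}
\label{sec:results}

We first treat the fully synthetic loop in Section~\ref{sec:synthetic}, and then add real data in Section~\ref{sec:mixed}. All proofs are in the appendix.

\xhdr{Notation and conventions} Distributions are identified with their densities with respect to a $\sigma$-finite measure. We fix $\bar R\ge1$ throughout and consider measurable rewards with $\sup r-\inf r\le R$, where $0<R\le\bar R$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\bar R$. For a density $p$ we write
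\[
m=\E_p[e^{r}],\qquad \ell=\log m,\qquad z(x)=\frac{e^{r(x)}}{m}-1,\qquad \kappa_j=\E_p[z^j].
\]
Here $m$ is the performance measure of \citet{ferbach}, and $\kappa_1=0$.

\xhdr{Discrete $K$-choice model} Let $K\ge2$. A user draws $x_1,\dots,x_K$ independently from $p$ and keeps $x_k$ with probability proportional to $e^{r(x_k)}$. By symmetry, the kept sample has density
\[
\hat p=pH_p,\qquad
H_p(x)=\E_{x_1,\dots,x_{K-1}\sim p}\left[\frac{Ke^{r(x)}}{e^{r(x)}+\sum_{i=1}^{K-1}e^{r(x_i)}}\right]\in[e^{-R},e^{R}].
\]
For a signed density $\nu$ of total mass zero, put $\omega_p[\nu]=\int H_p\,\nu$. This linear form measures how strongly curation favors moving $p$ in the direction $\nu$. We write $dF_p[\nu]$ for the directional derivative of a functional $F$. A linear form is $O(\varepsilon)$ if its absolute value is at most $C\varepsilon\|\nu\|_1$ for all such $\nu$.

\xhdr{Self-consuming loop} Given a class $\cP$, a real-data distribution $\pref$ and $\lambda\in(0,\infty]$, the loop of \citet{ferbach} is
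\begin{equation}\label{eq:loop}
p_{t+1}\in\argmax_{p\in\cP}\ \frac1{1+\lambda}\E_{\pref}[\log p]+\frac{\lambda}{1+\lambda}\E_{\hat p_t}[\log p].
\end{equation}
If $\lambda=\infty$, the first term is absent and $p_0\in\cP$ is arbitrary. If $\lambda<\infty$, we require $p_0$ to maximize $\E_{\pref}[\log p]$ over $\cP$, which includes the case $p_0=\pref$. We consider runs in which the maximizers exist and the expectations in \eqref{eq:loop} are finite at $p_t$ and $p_{t+1}$. The \emph{worst-case loss} is
\[
\cL_t^\lambda(K,R)=\sup\ \big(\ell(p_0)-\ell(p_t)\big),
\]
where the supremum is over sample spaces, classes, real-data distributions, rewards of range at most $R$, and runs. Clearly $0\le\cL_t^\lambda\le R$.

\subsection{Retraining only on curated samples}
\label{sec:synthetic}

Our first main result determines the worst-case loss at all times.

\begin{thm}\label{thm:synthetic}
For all $K\ge2$, $t\ge1$ and $0<R\le\bar R$,
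\[
\cL_t^\infty(K,R)\ \asymp\ \min\left\{\frac{tR^4}{K^2},\ \ \frac{R^2}{K}+\frac{tR^{10}}{K^6},\ \ R\right\}.
\]
Moreover, $\cL_t^\infty(K,R)\to R$ as $t\to\infty$. Both statements remain true if the supremum is restricted to the class $\cP=\{\cN(\theta,1):\theta\in\R\}$.
\end{thm}

\xhdr{Discussion} For $R=1$ the theorem describes four regimes.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Rounds & $1\le t\le K$ & $K\le t\le K^5$ & $K^5\le t\le K^6$ & $t\ge K^6$\\
\midrule
Order of the worst-case loss & $t/K^2$ & $1/K$ & $t/K^6$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
For every finite $K$, a one-parameter exponential family can eventually lose almost the whole range of the reward. Before that happens there is a long plateau, which no model class can shorten.

To explain the plateau, define the corrected objective $\Phi=\ell+\Psi$, where
\begin{equation}\label{eq:Psi}
\Psi=-\frac{\kappa_2}{K}+\frac{\kappa_3}{K^2}-\frac{\kappa_4}{K^3}+\frac{\kappa_5}{K^4}
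-\frac{2K-3}{K^3}\,\kappa_2^2+\frac{6K-10}{K^4}\,\kappa_2\kappa_3 .
\end{equation}
The correction $\Psi$ is $O(R^2/K)$, and its leading term penalizes the variance of $e^r$.

\begin{lem}\label{lem:expansion}
There is $c_0>0$, depending only on $\bar R$, such that if $R^2/K\le c_0$, then at every density $p$,
\begin{equation}\label{eq:expansion}
\omega=a\left(d\Phi+\frac{\kappa_2\,d\kappa_3}{K^3}\right)+O\!\left(\frac{R^6}{K^3}\right),
\end{equation}
where $a=a(p)\in[\frac14,2]$ is a scalar satisfying $a=\frac{K-1}{K}\big(1-\kappa_2/K+O(R^3/K^2)\big)$.
\end{lem}

The terms of order $K^{-1}$ and $K^{-2}$ thus only modify the objective and rescale its gradient. The first term that does neither is $K^{-3}\kappa_2\,d\kappa_3$. Its integral around a closed curve is $K^{-3}$ times the signed area enclosed in the $(\kappa_2,\kappa_3)$-plane. It therefore favors moving the reward distribution around a cycle.

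The expansion concerns infinitesimal moves. The next lemma transfers it to retraining steps of any size.

\begin{lem}\label{lem:lyapunov}
If $c_0$ is small enough, $R^2/K\le c_0$ and $\lambda=\infty$, then in every model class,
\[
\Phi(p_{t+1})-\Phi(p_t)\ \ge\ c\,\|p_{t+1}-p_t\|_1^2-C\,\frac{R^{10}}{K^6}.
\]
\end{lem}

\xhdr{Discussion} A step can decrease $\Phi$ only if it moves the model by $O(R^5/K^3)$ in total variation. The early loss in Theorem~\ref{thm:synthetic} comes from trading mean for variance while improving $\Phi$, and this trade can cost at most $O(R^2/K)$ in total. Further losses are much slower. The upper bounds in this paper do not need exact maximization in \eqref{eq:loop}: it is enough that $p_{t+1}\in\cP$ scores at least as well as $p_t$.

\subsection{Retraining on a mixture of real and curated samples}
\label{sec:mixed}

Real data is the usual remedy for the instability of self-consuming loops. In the worst case, it weakens the guarantee above.

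\begin{thm}\label{thm:mixed}
Let $K\ge2$, $0<R\le\bar R$ and $0<\lambda<\infty$. For all $t\ge1$,
\[
\cL_t^\lambda(K,R)\le C\min\left\{\frac{tR^4}{K^2},\ \ \frac{R^2}{K}+\frac{tR^6}{K^2}\right\}.
\]
Conversely, if $\lambda\ge C/R$, then $\cL_t^\lambda(K,R)\ge cR$ for all $t\ge CK^2/R^5$.
\end{thm}

\begin{cor}\label{cor:horizon}
There are $c_*,C>0$, depending only on $\bar R$, such that for $K\ge\max\{2,CR\}$ the horizon $T^\lambda=\min\{t:\cL_t^\lambda(K,R)\ge c_*R\}$ satisfies
\[
T^\infty\asymp\frac{K^6}{R^9},
\qquad\qquad
T^\lambda\asymp\frac{K^2}{R^5}\quad\text{uniformly for }\frac CR\le\lambda<\infty .
\]
\end{cor}

\xhdr{Discussion} Without real data, the factor $a(p)$ in \eqref{eq:expansion} only changes the speed of the loop. With real data, it also sets the rate at which reward is traded against real-data likelihood. Since $a$ varies by order $R^2/K$, the loop can make this trade at one rate and undo it at another, losing reward in each cycle. The loss is not caused by real data of low reward: in our example, $r$ has the same law under $\pref$ and $p_0$. By Theorem~\ref{thm:synthetic}, deleting the real data from the same example keeps the loss $O(R^2/K)$ for $K^5/R^8$ rounds.

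\section{Related work}

\xhdr{Iterative retraining on synthetic data} \citet{shumailov} and \citet{alemohammad} documented the degradation of models trained on their own samples. \citet{bertrand} and \citet{hardt} give conditions under which real data stabilizes retraining. The curated loop and the formula for $H_p$ are due to \citet{ferbach}. Their analysis has been extended to heterogeneous raters \citep{zhao}, several rewards \citep{falahati} and evolving preferences \citep{wei}. \citet{zhang} show that curation can backfire when several models consume one another's outputs. Our examples use one model and one fixed reward.

\xhdr{Objectives of reward-weighted training} Monotonicity for $K=\infty$ is the expectation-maximization argument of \citet{dayan} and \citet{peters}, and Lemma~\ref{lem:step} is a form of that argument. For binary rewards, \citet{davis} identify the objectives optimized by finite-group weighting rules. The closest result to ours is by \citet{hernandez}, who study policy gradients with softmax weights within a group. They identify the log moment-generating function of the reward as the large-group objective. They also show, using two samples and three reward levels, that the finite-group update need not be a gradient. This does not decide whether the reward can be lost, or how fast. Lemma~\ref{lem:expansion} separates a defect of order $K^{-1}$, which a rescaling removes, from one of order $K^{-3}$, which remains. We know of no earlier sharp bounds on the resulting loss.

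\xhdr{Related mechanisms} \citet{nota} show that a different non-gradient policy update can approach a worst policy. Pairwise comparisons between distributions can be cyclic even under a scalar score, as with intransitive dice \citep{gardner}; \citet{munos} discuss this for preference learning. The leading correction $-\kappa_2/K$ parallels the variance penalty found by \citet{gillespie} for selection in a finite population.

\section{Worst-case examples}
\label{sec:examples}

The lower bounds come from three constructions. Throughout, $K\ge2$ and $0<\eta\le\eta_0$, where $\eta_0\le1/10$ is a small absolute constant.

\xhdr{Trading mean for variance} In the first example, moving a Gaussian lowers both the mean and the variance of $e^r$, in a proportion that increases $\Phi$.

\begin{prop}\label{prop:short}
There are a reward on $\R$ of range at most $7\eta$ and an initial point such that the fully synthetic loop in $\{\cN(\theta,1)\}$ satisfies, for all $t\ge1$,
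\[
\ell(p_0)-\ell(p_t)\ge c\min\{t\eta^4/K^2,\ \eta^2/K\}.
\]
\end{prop}

\xhdr{A ratchet} In the second example, $(\kappa_2,\kappa_3)$ runs around an ellipse as $\theta$ increases. The cyclic term in \eqref{eq:expansion} then pushes $\theta$ to the right forever, at a speed of order $\sigma\asymp\eta^5/K^3$. This motion survives when we add to the reward a downward slope of order $\sigma$. The loss per round is speed times slope, which explains the exponents $6$ and $10$.

\begin{prop}\label{prop:ratchet}
If $10\eta\le R\le\bar R$, there is a reward on $\R$ of range at most $R$ such that the fully synthetic loop in $\{\cN(\theta,1)\}$, started at $\theta_0=0$, satisfies, for all $t\ge1$,
\[
\ell(p_0)-\ell(p_t)\ge\min\{c\,t\eta^{10}/K^6,\ R-7\eta\}-C\eta^2/K .
\]
\end{prop}

\xhdr{A ratchet driven by real data} The third example cycles in the $(\ell,\kappa_2)$-plane instead. Its models assign different probabilities to a rare feature of the real data. That feature affects the real-data likelihood but is almost absent from synthetic samples.

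\begin{prop}\label{prop:real}
Let $C/\eta\le\lambda<\infty$ and $\varepsilon>0$. There are a one-parameter class, a six-valued reward of range at most $7\eta$, and a distribution $\pref$ with the following properties. The best fit $p_0$ to $\pref$ is unique, $\KL(\pref\|p_0)=\varepsilon$, and $r$ has the same law under $p_0$ and $\pref$. Runs of \eqref{eq:loop} exist, and each satisfies $\ell(p_0)-\ell(p_t)\ge c\eta$ for all $t\ge CK^2/\eta^5$.
\end{prop}

\section{Conclusion and open questions}

For a reward of fixed bounded range, the guarantee of \citet{ferbach} against losing reward extends to arbitrary model classes only approximately, and only for a finite time. In the worst case, that time is of order $K^6$ for the fully synthetic loop and of order $K^2$ with a small positive fraction of real data.

Our rewards depend on $K$, the class in Proposition~\ref{prop:real} also depends on $\lambda$, and the constants are not optimized. With real data, we determine the horizon for $\lambda\ge C/R$, but not the loss at intermediate times or the horizon for smaller $\lambda$. It also remains to treat ranges $R$ that grow with $K$, rewards with a fixed Lipschitz constant, and finite samples.

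\section{Broader impacts}

These results caution against assuming that user curation, with or without real data, keeps a retrained model aligned with its users. They also limit how quickly limited capacity alone can cause harm. The examples are worst cases, and we make no claim that deployed systems behave like them.

\begin{thebibliography}{99}
\small
\bibitem[Alemohammad et al.(2024)]{alemohammad} S.~Alemohammad et al. Self-consuming generative models go MAD. \emph{ICLR}, 2024.
\bibitem[Bertrand et al.(2024)]{bertrand} Q.~Bertrand, A.~J.~Bose, A.~Duplessis, M.~Jiralerspong, and G.~Gidel. On the stability of iterative retraining of generative models on their own data. \emph{ICLR}, 2024.
\bibitem[Davis and Recht(2025)]{davis} D.~Davis and B.~Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
\bibitem[Dayan and Hinton(1997)]{dayan} P.~Dayan and G.~E.~Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Computation}, 9(2), 1997.
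\bibitem[Falahati et al.(2026)]{falahati} A.~Falahati, M.~Mohammadi Amiri, K.~Larson, and L.~Golab. Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. arXiv:2605.07724, 2026.
\bibitem[Ferbach et al.(2024)]{ferbach} D.~Ferbach, Q.~Bertrand, A.~J.~Bose, and G.~Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.
\bibitem[Gardner(1970)]{gardner} M.~Gardner. The paradox of the nontransitive dice and the elusive principle of indifference. \emph{Scientific American}, 223(6), 1970.
\bibitem[Gillespie(1974)]{gillespie} J.~H.~Gillespie. Natural selection for within-generation variance in offspring number. \emph{Genetics}, 76, 1974.
\bibitem[Hardt(2026)]{hardt} M.~Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.
\bibitem[Hernandez et al.(2026)]{hernandez} J.~Hernandez, J.~Koo, Z.~Xiao, C.~Wei, and V.~Ordonez. SoftmaxGRPO: Learning to reason using softmax advantage group estimation. arXiv:2608.09271, 2026.
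\bibitem[Munos et al.(2023)]{munos} R.~Munos et al. Nash learning from human feedback. arXiv:2312.00886, 2023.
\bibitem[Nota and Thomas(2019)]{nota} C.~Nota and P.~S.~Thomas. Is the policy gradient a gradient? arXiv:1906.07073, 2019.
\bibitem[Peters and Schaal(2007)]{peters} J.~Peters and S.~Schaal. Reinforcement learning by reward-weighted regression for operational space control. \emph{ICML}, 2007.
\bibitem[Shumailov et al.(2024)]{shumailov} I.~Shumailov et al. AI models collapse when trained on recursively generated data. \emph{Nature}, 631, 2024.
\bibitem[Wei et al.(2026)]{wei} X.~Wei, T.~Xie, D.~Zhu, and X.~Zhang. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.
\bibitem[Zhang et al.(2026)]{zhang} Y.~Zhang, X.~Wei, and X.~Zhang. When and how human curation backfires: Preference alignment under multi-model self-consuming loop. arXiv:2605.29267, 2026.
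\bibitem[Zhao et al.(2025)]{zhao} H.~Zhao, J.~Fu, and T.~Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.
\end{thebibliography}

\appendix
\section{Appendix: proofs}

We write $n=K-1$ and $a_0=n/K\in[\frac12,1)$.

\subsection{Proof of Lemma~\ref{lem:expansion}}

\xhdr{Derivatives of the moments} We have $1+z\in[e^{-R},e^R]$, so $z=O(R)$ and $\kappa_j=O(R^j)$ for $j\le5$. Since $dz=-(1+z)\,d\ell$,
\begin{equation}\label{eq:moments}
d\ell[\nu]=\int z\,\nu,\qquad
d\kappa_j[\nu]=\int z^j\nu-j(\kappa_{j-1}+\kappa_j)\,d\ell[\nu]\quad(2\le j\le5).
\end{equation}
Hence $d\ell=O(R)$ and $d\kappa_j=O(R^j)$. Differentiating \eqref{eq:moments} once more along a line, and using $d^2\ell[\nu,\nu]=-d\ell[\nu]^2$, gives $d^2\kappa_j[\nu,\nu]=O(R^j\|\nu\|_1^2)$. Therefore
\begin{equation}\label{eq:Psibounds}
\Psi=O(R^2/K),\qquad d\Psi=O(R^2/K),\qquad d^2\Psi[\nu,\nu]=O(R^2\|\nu\|_1^2/K).
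\end{equation}

\xhdr{Expansion of $H_p$} Let $Z=\sum_{i=1}^n z(x_i)$ with independent $x_i\sim p$. Writing $z=z(x)$,
\[
H_p(x)=\E\frac{K(1+z)}{K+Z+z}=\E\frac{K}{K+Z}+\E\frac{Kz\,(n+Z)}{(K+Z)(K+Z+z)} .
\]
The first term on the right does not depend on $x$, so it does not contribute to $\omega$. Both $K+Z$ and $K+Z+z$ are at least $Ke^{-R}$. Expanding $1/(K+Z+z)$ in a finite geometric series yields
\begin{equation}\label{eq:series}
\omega[\nu]=a_0\sum_{j=1}^5(-K)^{1-j}\,b_j\int z^j\nu+O\!\left(\frac{R^6}{K^5}\|\nu\|_1\right),
\qquad b_j=\E\frac{1+Z/n}{(1+Z/K)^{j+1}} .
\end{equation}
Now $\E Z=0$, $\E Z^2=n\kappa_2$, $\E Z^3=n\kappa_3$ and $\E Z^4=O(K^2R^4)$. Put $A=\kappa_2/K^2$ and $B=\kappa_3/K^3$. Taylor's formula in $Z/K$, with a fourth-order remainder, gives
\[
b_j=1+\left[\tbinom{j+2}{2}n-(j+1)K\right]A+\left[\tbinom{j+2}{2}K-\tbinom{j+3}{3}n\right]B+O(R^4/K^2).
\]
In particular, $b_j=1+O(R^2/K)$ for all $j\le5$, and
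\begin{align*}
b_1&=1+(K-3)A-(K-4)B+O(R^4/K^2),\\
b_2&=1+(3K-6)A-(4K-10)B+O(R^4/K^2),\\
b_3&=1+(6K-10)A+O(R^3/K^2).
\end{align*}

\xhdr{Collecting terms} Substituting \eqref{eq:moments} in \eqref{eq:series}, we obtain
\[
\omega=a_0\Big(b_*\,d\ell+\sum_{j=2}^5(-K)^{1-j}b_j\,d\kappa_j\Big)+O(R^6/K^5),
\]
where
\begin{align*}
b_*&=b_1+\sum_{j=2}^5(-K)^{1-j}\,j\,b_j(\kappa_{j-1}+\kappa_j)\\
&=b_1-2KA+3A+3KB-4B+O(R^4/K^2)
=1-KA+2KB+O(R^4/K^2).
\end{align*}
For small $c_0$ we have $b_*\in[\frac12,2]$, so $a=a_0b_*$ has the stated properties. Division by $b_*$ gives
\begin{align*}
b_2/b_*&=1+(4K-6)A-(6K-10)B+O(R^4/K^2),\\
b_3/b_*&=1+(7K-10)A+O(R^3/K^2),
\end{align*}
while $b_4/b_*$ and $b_5/b_*$ are $1+O(R^2/K)$. The error in $b_j/b_*$ is multiplied by $K^{1-j}d\kappa_j=O(R^jK^{1-j})$, so each error contributes $O(R^6/K^3)$. Thus
\begin{align*}
\frac{\omega}{a}={}&d\ell-\frac{d\kappa_2}{K}+\frac{d\kappa_3}{K^2}-\frac{d\kappa_4}{K^3}+\frac{d\kappa_5}{K^4}-\frac{4K-6}{K^3}\kappa_2\,d\kappa_2\\
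&+\frac{6K-10}{K^4}\kappa_3\,d\kappa_2+\frac{7K-10}{K^4}\kappa_2\,d\kappa_3+O(R^6/K^3).
\end{align*}
Subtracting $d\Phi$ leaves $K^{-3}\kappa_2\,d\kappa_3+O(R^6/K^3)$. \qed

\subsection{Additional lemma: one retraining step}

Let $\delta_t=\|p_{t+1}-p_t\|_1$. Put $D_t=\lambda^{-1}\E_{\pref}[\log(p_0/p_t)]$ if $\lambda<\infty$, and $D_t=0$ otherwise. By the choice of $p_0$, we have $D_t\ge D_0=0$.

\begin{lem}\label{lem:step}
Every step of \eqref{eq:loop} satisfies
\[
\log\big(1+\omega_{p_t}[p_{t+1}-p_t]\big)\ge D_{t+1}-D_t+\tfrac18e^{-2R}\delta_t^2 .
\]
\end{lem}

\begin{proof}
Write $p=p_t$ and $q=p_{t+1}$. Comparing $q$ with $p$ in \eqref{eq:loop} gives $\E_{\hat p}[\log(q/p)]\ge D_{t+1}-D_t$. Let $I=\int H_pq=1+\omega_p[q-p]$ and $\tilde q=H_pq/I$. Then
\[
\log I=\E_{\hat p}[\log(q/p)]+\KL(\hat p\|\tilde q).
\]
Since $|1-1/I|\le\|p-q/I\|_1\le e^R\|\hat p-\tilde q\|_1$, we have $\delta_t\le2e^R\|\hat p-\tilde q\|_1$. Pinsker's inequality $\KL(\hat p\|\tilde q)\ge\frac12\|\hat p-\tilde q\|_1^2$ finishes the proof.
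\end{proof}

\subsection{Proof of Lemma~\ref{lem:lyapunov} and of the upper bounds}
\label{app:upper}

If $R^2/K>c_0$, the upper bounds in Theorems~\ref{thm:synthetic} and~\ref{thm:mixed} follow from $\cL_t^\lambda\le R\le\bar R$ by enlarging $C$. Assume then that $R^2/K\le c_0$. By Lemma~\ref{lem:expansion} and \eqref{eq:Psibounds}, the relation $\omega=b\,dF+O(\varepsilon)$ holds for each of the triples
\begin{equation}\label{eq:triples}
(F,b,\varepsilon)=(\ell,\,a_0,\,R^2/K),\qquad(\Phi,\,a_0,\,R^3/K),\qquad(\Phi,\,a,\,R^5/K^3).
\end{equation}
In each case $b\in[\frac14,2]$ and $b=1+O(1/K)$. The first triple also gives $\omega-d\ell=O(R/K)$.

Fix $t$, let $\nu=p_{t+1}-p_t$, and evaluate all forms at $p_t$. Put $\psi(s)=s-\log(1+s)$. Because $m$ is linear in $p$,
\[
\ell(p_{t+1})-\ell(p_t)=\log(1+d\ell[\nu])=d\ell[\nu]-\psi(d\ell[\nu]).
\]
The numbers $d\ell[\nu]$ and $\omega[\nu]$ lie in $[e^{-R}-1,e^R-1]$, where $|\psi'(s)|\le C|s|$. Both are $O(R\delta_t)$, and they differ by $O(R\delta_t/K)$. Hence
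\[
\psi(\omega[\nu])=O(R^2\delta_t^2),\qquad
b\,\psi(d\ell[\nu])=\psi(\omega[\nu])+O(R^2\delta_t^2/K).
\]
By \eqref{eq:Psibounds}, $\Psi(p_{t+1})-\Psi(p_t)=d\Psi[\nu]+O(R^2\delta_t^2/K)$. For each triple, therefore,
\begin{align*}
b\,\big(F(p_{t+1})-F(p_t)\big)
&=b\,dF[\nu]-\psi(\omega[\nu])+O(R^2\delta_t^2/K)\\
&=\log(1+\omega[\nu])+O(\varepsilon\delta_t+R^2\delta_t^2/K).
\end{align*}
Apply Lemma~\ref{lem:step}. If $c_0$ is small enough, half of its quadratic term absorbs $O(R^2\delta_t^2/K)$. Young's inequality applied to $\varepsilon\delta_t$ then gives
\begin{equation}\label{eq:master}
b\,\big(F(p_{t+1})-F(p_t)\big)\ge D_{t+1}-D_t+c\,\delta_t^2-C\varepsilon^2 .
\end{equation}

For the first two triples, $b$ does not depend on $t$. Summing \eqref{eq:master} and using $D_t\ge D_0$ and $\Phi-\ell=O(R^2/K)$, we get, for every $\lambda\in(0,\infty]$,
\[
\ell(p_0)-\ell(p_t)\le C\,tR^4/K^2
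\qquad\text{and}\qquad
\ell(p_0)-\ell(p_t)\le C\,(R^2/K+tR^6/K^2).
\]
If $\lambda=\infty$, then $D_t\equiv0$. Dividing \eqref{eq:master} for the third triple by $a(p_t)$ proves Lemma~\ref{lem:lyapunov}. Summing that lemma gives $\ell(p_0)-\ell(p_t)\le C(R^2/K+tR^{10}/K^6)$. \qed

\subsection{Additional lemmas: prescribing the reward distribution}

Let $(y_1,\dots,y_6)=(-3,-2,-1,1,2,3)$ and $w_i=1+\eta y_i$. The six rewards $\log w_i$ have range at most $7\eta$ for $\eta\le1/10$. We regard a probability vector $u\in\R^6$ as a distribution on these six levels, so that $\ell$, $\kappa_j$, $\Phi$ and $\omega$ are defined at $u$. Let $\bar\kappa_j=\frac16\sum_iy_i^j$.

\begin{lem}\label{lem:levels}
There is a vector $u(\mu,s_2,s_3)\in\R^6$, polynomial in $(\mu,s_2,s_3,\eta)$, of degree at most $5$ in $\mu$ and affine in $(s_2,s_3)$, with the following properties. Its entries sum to one and equal $1/6$ when $\mu=s_2=s_3=0$. If $|\mu|,|s_2|,|s_3|$ are below an absolute constant, its entries are at least $1/12$ and, with $s_4=s_5=0$,
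\[
m=1+\eta\mu,\qquad \kappa_j=\eta^j(\bar\kappa_j+s_j)\quad(2\le j\le5).
\]
\end{lem}

\begin{proof}
Set $s_0=s_1=0$. When $m=1+\eta\mu$ we have $y=\mu+mz/\eta$. The conditions on the total mass and the moments are therefore equivalent to
\[
\sum_{i=1}^6u_iy_i^k=\sum_{j=0}^k\binom kj\mu^{k-j}(1+\eta\mu)^j(\bar\kappa_j+s_j),\qquad 0\le k\le5 .
\]
This system has a fixed invertible Vandermonde matrix. Its solution has the stated degrees and is uniform at $\mu=s_2=s_3=0$. The lower bound on the entries follows by continuity, uniformly in $\eta\in[0,1/10]$.
\end{proof}

For $p_\theta=\cN(\theta,1)$ and $\lambda=\infty$, the unique maximizer in \eqref{eq:loop} has the mean of $\hat p_{\theta_t}$. Thus
\begin{equation}\label{eq:drift}
\theta_{t+1}=\theta_t+v(\theta_t),\qquad
v(\theta)=\int(x-\theta)\,p_\theta(x)H_{p_\theta}(x)\,dx=\omega_{p_\theta}[\partial_\theta p_\theta].
\end{equation}

\begin{lem}\label{lem:gauss}
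There is an absolute constant $\rho_1>0$ with the following property. Let $u_1,\dots,u_6$ be trigonometric polynomials of degree at most $21$, with $\sum_iu_i=1$ and $\|u_i-\frac16\|_\infty\le\rho_1$. For every $K$, $\eta$ and $\zeta>0$, there is a piecewise constant reward on $\R$, with values $\log w_i$, such that for all $\theta\in\R$,
\[
\big|v(\theta)-\omega_{u(\theta)}[u'(\theta)]\big|\le\zeta,\qquad
\big|\ell(p_\theta)-\ell(u(\theta))\big|\le\zeta .
\]
\end{lem}

\begin{proof}
Let $\varphi$ be the standard normal density. Convolution with $\varphi$ multiplies the $k$th Fourier coefficient by $e^{-k^2/2}$. It is therefore invertible on the trigonometric polynomials of degree at most $21$, and it fixes constants. For small $\rho_1$ we obtain $u_i=\varphi*g_i$ with $g_i\ge0$ and $\sum_ig_i=1$.

Cut $\R$ into cells of length $h$, and split each cell $J$ into six intervals of lengths $\int_Jg_i$. Let $S_i$ be the union of the $i$th intervals, and set $r=\log w_i$ on $S_i$. The function $\mathbf 1_{S_i}-g_i$ has a primitive bounded by $h$. Integrating by parts, the level probabilities $\tilde u_i=\varphi*\mathbf 1_{S_i}$ of $p_\theta$ satisfy
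\[
\|\tilde u_i-u_i\|_\infty\le h\|\varphi'\|_1,\qquad
\|\tilde u_i'-u_i'\|_\infty\le h\|\varphi''\|_1 .
\]
Since $H_{p_\theta}$ is constant on each $S_i$, we have $v=\omega_{\tilde u}[\tilde u']$. Also $\ell(p_\theta)=\ell(\tilde u(\theta))$. Both expressions are continuous in $(\tilde u,\tilde u')$, which stays in a compact set, so it suffices to take $h$ small.
\end{proof}

In the next three proofs, we first fix a small absolute constant $\rho>0$, and then take $\eta_0$ small in terms of $\rho$. Lemma~\ref{lem:expansion} is applied on the six levels, with range $7\eta\le1$, so its constants are absolute. Every path $u(\theta)$ below has $u',u''=O(1)$. Primes denote derivatives along the path.

\subsection{Proof of Proposition~\ref{prop:short}}

Put $\tau=\rho\eta^2/(2K)$, and take in Lemma~\ref{lem:levels}
\[
\mu=(\tau/\eta)\cos\theta,\qquad s_2=\rho\cos\theta,\qquad s_3=0 .
\]
Then $\ell=\log(1+\tau\cos\theta)$ and $-\kappa_2'/K=2\tau\sin\theta$, while $\kappa_3,\kappa_4,\kappa_5$ are constant. By \eqref{eq:Psi}, $\Phi'=\tau\sin\theta+O(\eta^4/K^2)$. Apply Lemma~\ref{lem:gauss} with $\zeta$ a small multiple of $\tau^2$. By Lemma~\ref{lem:expansion}, the resulting reward satisfies
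\[
v(\theta)=a\,\tau\sin\theta+O(\eta^4/K^2),\qquad a\in[\tfrac14,2].
\]
For small $\eta_0$, it follows that $v\ge\tau/8$ on $[\frac\pi3,\frac{2\pi}3]$, that $v<0$ on $[\frac{4\pi}3,\frac{3\pi}2]$, and that $|v|\le\frac\pi6$ everywhere. Starting from $\theta_0=\pi/3$, induction gives
\[
\min\{\pi/3+t\tau/8,\ \pi/2\}\le\theta_t\le3\pi/2 .
\]
Hence $\cos\theta_0-\cos\theta_t\ge c\min\{t\tau,1\}$, and the loss is at least $c\tau\min\{t\tau,1\}-2\zeta$. By the choice of $\zeta$, this proves the claim for all $t\ge1$. \qed

\subsection{Proof of Proposition~\ref{prop:ratchet}}

\xhdr{A drift that is positive everywhere} Take $s_2=\rho\cos\theta$ and $s_3=\rho\sin\theta$. This fixes $\kappa_2,\dots,\kappa_5$, and hence $\Psi$, as functions of $\theta$, whatever $\mu$ is. Both $\Psi'$ and
\[
K^{-3}\kappa_2\kappa_3'=\eta^5K^{-3}\big(\bar\kappa_2\,\rho\cos\theta+\rho^2\cos^2\theta\big)
\]
are trigonometric polynomials of degree at most $2$. Their means are $0$ and $\sigma=\rho^2\eta^5/(2K^3)$, respectively. There is therefore a trigonometric polynomial $f$ of degree at most $2$ with
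\[
f(0)=0,\qquad f'+\Psi'+K^{-3}\kappa_2\kappa_3'=\sigma,
\]
and $f,f'=O(\eta^2/K)$. Choose $\mu=(f+f^2/2)/\eta$, which is $O(\eta)$ and has degree at most $4$. Then $u(\theta)$ has degree at most $21$ and lies within $O(\rho+\eta)$ of the uniform vector. Since $m=1+f+f^2/2$,
\[
\ell'=\frac{f'(1+f)}{1+f+f^2/2}=f'+O(\eta^6/K^3).
\]
Lemma~\ref{lem:expansion} now gives $\omega_u[u']=a\sigma+O(\eta^6/K^3)$, with $a\ge\frac12-O(\eta^2)$. This is at least $\sigma/3$ when $\eta_0$ is small. Lemma~\ref{lem:gauss}, with $\zeta=\sigma/12$, provides a reward $r_0$ for which
\[
v(\theta)\ge\sigma/4\qquad\text{and}\qquad \ell(p_\theta)=O(\eta^2/K)\qquad\text{for all }\theta\in\R .
\]

\xhdr{Adding a slope} For $0<\gamma\le\sigma$, put
\[
\chi(x)=\min\{\gamma\max(x,0),\ R-7\eta\},\qquad r=r_0-\chi .
\]
The range of $r$ is at most $R$. We claim that replacing $r_0$ by $r$ changes $v$ by $O(\gamma)$, uniformly in $K$ and $\theta$.

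Fix $\theta$ and let $g(x)=\chi(\theta)-\chi(x)$, so that $|g(x)|\le\min\{\gamma|x-\theta|,R\}$. The rewards $r$ and $r_0+g$ differ by a constant and give the same choices. For $s\in[0,1]$, let $\pi_k$ be the probability of choosing $x_k$ under the reward $r_0+sg$. Then $\pi_k\le e^R/K$ and
\[
\frac{d}{ds}(K\pi_1)=K\pi_1\Big(g(x_1)-\sum_{k=1}^K\pi_k\,g(x_k)\Big).
\]
Integrating in $s$ and averaging over $x_2,\dots,x_K\sim p_\theta$ shows that $H_{p_\theta}(x)$ changes by at most $C\gamma(|x-\theta|+1)$. The claim follows from \eqref{eq:drift}.

Take $\gamma=c\sigma$ with $c$ small enough that the drift under $r$ is at least $\sigma/8$ everywhere. Then $\theta_t\ge t\sigma/8$. The bound on $g$ also gives
\[
\log\E_{p_\theta}[e^r]=-\chi(\theta)+\log\E_{p_\theta}[e^{r_0+g}]=-\chi(\theta)+O(\gamma+\eta^2/K).
\]
Since $\gamma=O(\eta^2/K)$ and $\chi$ is nondecreasing with $\chi(0)=0$, the loss is at least $\chi(t\sigma/8)-C\eta^2/K$. This is the stated bound. \qed

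\subsection{Proof of Proposition~\ref{prop:real}}

A sample has three independent components: a reward level, a clock that separates distant parameters, and a rare binary flag. The reward depends only on the level. Put
\[
\gamma=\frac{\rho^2\eta^3}{8K},\qquad L=\frac{4\rho\eta}{\gamma},\qquad \theta\in[0,L],\qquad \langle\theta\rangle=\min\{\theta,1\}.
\]

\xhdr{The level} Define $u(\theta)$ by Lemma~\ref{lem:levels}, with $s_2=-\rho\sin\theta$, $s_3=0$ and $\mu=(e^{\ell(\theta)}-1)/\eta$, where
\[
\ell(\theta)=\rho\eta\,(1-\cos\theta+\tanh\theta)-\gamma\theta .
\]
We have $|\ell|\le4\rho\eta$, so $\mu=O(\rho)$ and $u_i\ge1/12$. Set
\[
P(\theta)=\int_0^\theta\omega_{u(s)}[u'(s)]\,ds-\gamma\theta .
\]
We claim that
\begin{equation}\label{eq:P}
c\eta\langle\theta\rangle\le P(\theta)\le C\eta,\qquad P''=O(\eta).
\end{equation}
Since $\kappa_3'=0$ and $\ell'=O(\eta)$, Lemma~\ref{lem:expansion} and \eqref{eq:Psibounds} give
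\[
\omega_u[u']=a_0\big(\Phi'-\kappa_2\ell'/K\big)+O(\eta^4/K^2).
\]
Here $\int_0^\theta\Phi'=\ell(\theta)+O(\eta^2\langle\theta\rangle)$. Using $\int_0^\theta\sin^2s\,ds=\theta/2+O(\langle\theta\rangle)$, we also have
\[
-\frac1K\int_0^\theta\kappa_2\ell'
=-\frac{\bar\kappa_2\eta^2}{K}\ell(\theta)+\frac{\rho\eta^2}{K}\int_0^\theta\ell'(s)\sin s\,ds
=4\gamma\theta+O(\eta^3\langle\theta\rangle).
\]
Consequently,
\[
P(\theta)/a_0=\rho\eta\,(1-\cos\theta+\tanh\theta)+(3-1/a_0)\gamma\theta+O\big(\eta^2\langle\theta\rangle+\theta\eta^4/K^2\big).
\]
We have $3-1/a_0\ge1$ and $\tanh\theta\ge\frac34\langle\theta\rangle$, so the main terms absorb both errors when $\eta_0$ is small. Together with $\gamma L=4\rho\eta$, this gives the bounds on $P$.

For the bound on $P''$, let $H_i(\theta)$ be the value of $H_{u(\theta)}$ at level $i$. Then $H_i-1=O(\eta)$ and $P'=\sum_i(H_i-1)u_i'-\gamma$. If $S$ is the sum of $K-2$ independent weights drawn from $u(\theta)$, then
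\[
H_i'=n\sum_ju_j'\;\E\frac{Kw_i}{w_i+w_j+S}.
\]
The expectation varies by $O(\eta/K)$ with $j$, and $\sum_ju_j'=0$. Hence $H_i'=O(\eta)$, which completes the proof of \eqref{eq:P}.

\xhdr{The clock} On $[0,1]\times[0,2\pi]$ with the uniform probability measure, take the densities $q_\theta(\xi_1,\xi_2)=1+\frac12\cos(\theta\xi_1+\xi_2)$. They take values in $[\frac12,\frac32]$, so
\begin{equation}\label{eq:clock}
\KL(q_\theta\|q_{\theta+h})\asymp\|q_\theta-q_{\theta+h}\|_2^2=\frac14\Big(1-\frac{\sin h}{h}\Big)\asymp\min\{h^2,1\}.
\end{equation}
Also $\KL(u(\theta)\|u(\theta+h))\le C\min\{h^2,1\}$.

\xhdr{The flag} If $\lambda\ge C/\eta$ with $C$ large enough, \eqref{eq:P} and \eqref{eq:clock} show that
\[
g(\theta):=\varepsilon+\lambda P(\theta)-\KL(u(0)\|u(\theta))-\KL(q_0\|q_\theta)\ \ge\ \varepsilon .
\]
For $\beta_*\in(0,\frac12)$, let $\beta(\theta)\in(0,\beta_*)$ be the unique solution of $\KL(\Ber(\beta_*)\|\Ber(\beta))=g(\theta)$. It is continuous in $\theta$. The term $(1-\beta_*)\log\frac{1-\beta_*}{1-\beta}$ of this divergence lies in $[-\beta_*,0]$, so
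\[
\varepsilon/\beta_*\le\log\big(\beta_*/\beta(\theta)\big)\le1+\|g\|_\infty/\beta_* .
\]
For $\beta,\beta'\le\frac12$ we have $\KL(\Ber(\beta)\|\Ber(\beta'))\le\beta|\log(\beta/\beta')|+2\beta'$. Therefore
\[
\zeta:=\sup_{\theta,\theta'}\KL\big(\Ber(\beta(\theta))\,\|\,\Ber(\beta(\theta'))\big)\le(\|g\|_\infty+3\beta_*)\,e^{-\varepsilon/\beta_*},
\]
which tends to zero with $\beta_*$. Define the class and the real data by
\[
p_\theta=u(\theta)\otimes q_\theta\otimes\Ber(\beta(\theta)),\qquad
\pref=u(0)\otimes q_0\otimes\Ber(\beta_*).
\]
Then $\KL(\pref\|p_\theta)=\varepsilon+\lambda P(\theta)$. By \eqref{eq:P}, the unique best fit is $\theta_0=0$, and it has the stated properties.

\xhdr{The dynamics} Suppose the current parameter is $\theta$. Curation changes only the law of the level. Moving to $\theta+h\in[0,L]$ changes the objective in \eqref{eq:loop} by $\frac{\lambda}{1+\lambda}G(h)$, where
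\begin{align*}
G(h)&=N(h)-\KL(p_\theta\|p_{\theta+h}),\\
N(h)&=\sum_iu_i(\theta)\big(H_i(\theta)-1\big)\log\frac{u_i(\theta+h)}{u_i(\theta)}-P(\theta+h)+P(\theta).
\end{align*}
By the definition of $P$ and by \eqref{eq:P}, we have $N(0)=0$, $N'(0)=\gamma$, $N=O(\eta)$ and $N''=O(\eta)$. The divergence in $G$ is the sum of the divergences of the three components. For small $\eta_0$, \eqref{eq:clock} therefore gives, with an absolute constant $C_1\ge1$,
\[
G(h)<0\quad\text{if }|h|\ge1,\qquad\qquad
\gamma h-C_1h^2-\zeta\le G(h)\le\gamma h\quad\text{if }|h|\le1 .
\]
A maximizer exists by continuity and compactness. Since $G(0)=0$, every maximizer has $h\in[0,1)$.

Choose $\beta_*$ so that $\zeta\le\gamma^2/(8C_1)$. If $\theta\le L-1$, then $G(\gamma/(2C_1))\ge\gamma^2/(8C_1)$, so every maximizer has $h\ge\gamma/(8C_1)$. Hence $\theta_t\ge L-1$ for all $t\ge8C_1L/\gamma$, and this threshold is $O(K^2/\eta^5)$. At all such times,
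\[
\ell(\theta_t)\le3\rho\eta-\gamma(L-1)=-\rho\eta+\gamma\le-\rho\eta/2,
\]
whereas $\ell(\theta_0)=0$. \qed

\subsection{Proof of Theorems~\ref{thm:synthetic} and~\ref{thm:mixed} and of Corollary~\ref{cor:horizon}}

The upper bounds were proved in Appendix~\ref{app:upper}. For the lower bounds, take $\eta=\eta_0R/\bar R$, so that $\eta\asymp R$ and $10\eta\le R$. Proposition~\ref{prop:real} then completes the proof of Theorem~\ref{thm:mixed}.

For Theorem~\ref{thm:synthetic}, let $\cL$ be the worst-case loss at time $t$ in the Gaussian class. Put $x=R^2/K$ and $y=tR^{10}/K^6$. Propositions~\ref{prop:short} and~\ref{prop:ratchet} give
\[
\cL\ge c\min\{tx^2,x\},\qquad \cL\ge c\min\{y,R\}-Cx .
\]
If $tx^2\le x$, the first inequality suffices. Otherwise it gives $x=O(\cL)$, and the second then gives $\min\{y,R\}=O(\cL)$. Thus $\min\{x+y,R\}=O(\cL)$, as required. Next, Proposition~\ref{prop:ratchet} shows that $\liminf_{t\to\infty}\cL\ge R-7\eta-C\eta^2/K$ for every small $\eta>0$. Letting $\eta\to0$ proves that the limit is $R$.

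For the corollary, the two lower bounds provide $c_*>0$ such that $T^\infty=O(K^6/R^9)$ and, for $C/R\le\lambda<\infty$, $T^\lambda=O(K^2/R^5)$. When $K/R$ is large enough, the term $CR^2/K$ in the upper bounds is at most $c_*R/2$. A loss of $c_*R$ then requires $tR^{10}/K^6\ge cR$ if $\lambda=\infty$, and $tR^6/K^2\ge cR$ if $\lambda<\infty$. \qed

\end{document}
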